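\documentclass[12pt,a4paper]{amsproc}

\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\hve{\hat{\varepsilon}}
\def\sj{\sum_{j=1}^n}
\def\avj{\frac1n\sj}
\def\opn{o_p(n^{-1/2})}
\def\on{o(n^{-1/2})}
\def\rhat{\hat{r}}
\def\shat{\hat{\sigma}}
\def\edf{\mathbb{F}}
\def\hedf{\hat{\edf}}
\def\fv{\mathbf{f}}

\begin{document}

\title[A short proof for the residual distribution function]{A short
proof of efficiency for the residual distribution function in
heteroskedastic nonparametric regression with missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the theorem of Chown (2016) that the
empirical distribution function of complete case residuals has a
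uniform linear expansion and is efficient. The observations are divided
at random into about $n^{1/3}$ groups, each with negligible influence
on the fitted values, and Bernstein's inequality is applied within each
group. No entropy bounds and no smoothness of the kernel are needed.
\end{abstract}

\maketitle

\noindent {\em keywords:}
Bernstein's inequality, complete case analysis, efficient influence
function, local polynomial smoother, residual empirical process
\bigskip

\section{Introduction}
\label{Intro}
Regression data often scatter more widely at some covariate values than
at others. Prediction intervals and goodness-of-fit tests then depend
on the distribution of the standardized errors, which has to be
estimated from residuals. Chown (2016) showed that the empirical
distribution function of the residuals does this efficiently, even if
some responses are missing and the incomplete cases are discarded. This
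article gives a short proof of that result.

The data are $n$ independent copies $(X_j,\delta_jY_j,\delta_j)$ of
$(X,\delta Y,\delta)$, where $\delta\in\{0,1\}$ records whether the
response is observed, and
\begin{equation*}
Y=r(X)+\sigma(X)e,\qquad P(\delta=1\,|\,X,Y)=\pi(X).
\end{equation*}
The error $e$ is independent of $X$ and has mean zero, variance one and
distribution function $F$. The second equation says that responses are
{\em missing at random} (MAR), and it makes $e$ independent of
$(X,\delta)$. The {\em full model} is the case $\pi\equiv1$. Let
$H(d,\varphi)$ consist of the $d$ times continuously differentiable
functions on $[0,1]^m$ whose derivatives of order $d$ are H\"older with
exponent $\varphi\in(0,1]$.

\begin{assumption} \label{AssumpG}
The covariate $X$ takes values in $[0,1]^m$ and has a bounded density
$g$. Both $g$ and $\pi$ are bounded away from zero almost everywhere on
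this cube.
\end{assumption}

\begin{assumption} \label{AssumpR}
The functions $r$ and $\sigma>0$ lie in $H(d,\varphi)$, where
$s=d+\varphi>3m/2$, and $E|e|^{2q}<\infty$ for some $q>4s/(2s-m)$.
\end{assumption}

The conditional moments $r$ and $r_2=r^2+\sigma^2$ are estimated by
local polynomials. Let $\psi(u)$ be the vector of the monomials
$u_1^{i_1}\cdots u_m^{i_m}/(i_1!\cdots i_m!)$ of degree at most $d$,
beginning with the constant. Then $\rhat_c(x)$ and $\rhat_{2,c}(x)$ are
the first entries of the vectors $\gamma$ that minimize
\begin{equation*}
\sj\delta_j\Big\{Y_j^a-\gamma^T\psi\Big(\frac{X_j-x}{\lambda_n}\Big)
\Big\}^2w\Big(\frac{X_j-x}{\lambda_n}\Big)
\end{equation*}
for $a=1$ and $a=2$, respectively.

\begin{assumption} \label{AssumpW}
The kernel $w$ is a product of $m$ bounded densities, each with support
$[-1,1]$. The sequence $\lambda_n(n\log n)^{1/(2s)}$ is bounded and
bounded away from zero.
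\end{assumption}

With $\shat_c=(\rhat_{2,c}-\rhat_c^2)^{1/2}$ and $N=\sj\delta_j$, the
complete case estimator of $F$ is
\begin{equation*}
\hedf_c(t)=\frac1N\sj\delta_j\1[\hve_{j,c}\le t],\qquad
\hve_{j,c}=\frac{Y_j-\rhat_c(X_j)}{\shat_c(X_j)}.
\end{equation*}
We will see that these quantities are well defined with probability
tending to one; otherwise they may be chosen arbitrarily. In the full
model we drop the subscript $c$.

The established approach to such estimators uses Donsker classes; see
Akritas and Van Keilegom (2001), M\"uller, Schick and Wefelmeyer
(2009), Neumeyer and Van Keilegom (2010) and, more recently, Chown and
M\"uller (2018). Chown (2016) first approximates $\rhat-r$ and
$\rhat_2-r_2$ by random elements of a H\"older ball, adapting Lemma 1
of M\"uller, Schick and Wefelmeyer (2009). The proof then uses the
Donsker property of a class of indicators indexed by that ball, the
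uniform rates of Masry (1996), and a second equicontinuity argument to
remove the approximation. We need none of these steps, and we evaluate
the smoothers only at the observed covariates.

To explain the idea, let $k=n\lambda_n^m$, the order of the number of
observations in a smoothing window, and ignore logarithms. The fitted
values have errors of order $k^{-1/2}$. Divide the sample at random
into $J$ groups. Deleting the errors of one group moves the fitted
values by only $(Jk)^{-1/2}$. After this deletion, the residuals in
that group are conditionally independent. The fluctuations caused by
estimating $r$ and $\sigma$ can therefore be bounded group by group,
and they add up to at most $(Jk^{-1/2}/n)^{1/2}$. Both remainders are
$\on$ if
\begin{equation*}
n/k\ll J\ll k^{1/2}.
\end{equation*}
The condition $s>3m/2$ is exactly what allows the choice $J\approx
n^{1/3}$. A few errors may be too large to delete, and we leave these
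out of the groups.

Conditioning on part of the sample is the idea behind sample splitting
(Bickel, 1982; Schick, 1986), but here the estimator is unchanged and
the groups exist only in the proof. Feldman and Vondr\'ak (2019,
Section 3.3) use blocks in this way to study uniformly stable
algorithms, and Chen, Syrgkanis and Austern (2022) replace Donsker
conditions by leave-one-out stability. An indicator is not uniformly
stable, so we perform the deletion in its threshold and use
monotonicity. Our preliminary bounds for the smoother follow the
pattern of Section 4 of M\"uller, Schick and Wefelmeyer (2004), whose
Lemma 4.4 concerns column sums of weights for one covariate with a
continuous density. Those authors treat a smoothed residual
distribution function by means of degenerate $U$-processes. No result
of these papers is assumed below.

\begin{assumption} \label{AssumpF}
The distribution $F$ has an absolutely continuous density $f$, and
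$\int(1+z^2)\{f'(z)/f(z)\}^2\,F(dz)<\infty$.
\end{assumption}

We treat location and scale together by writing
\begin{equation*}
\xi(z)=\binom{z}{(z^2-1)/2},\qquad
\fv(z)=f(z)\binom{1}{z},\qquad
\ell(z)=-\frac{\fv'(z)}{f(z)},
\end{equation*}
and $\xi_j=\xi(e_j)$. Assumption \ref{AssumpF} says that
$E|\ell(e)|^2<\infty$. Since $f'=0$ almost everywhere on $\{f=0\}$, we
have $\fv'=-\ell f$ almost everywhere. Thus $\fv$ and $\fv'$ are both
integrable. Hence $\fv$ is bounded, $\fv(\pm\infty)=0$, and
\begin{equation} \label{fscore}
\fv(t)=-E\big[\ell(e)\1[e\le t]\big],\qquad -\infty\le t\le\infty.
\end{equation}
The following expansion is proved in Section \ref{Appendix}.

\begin{theorem}[{\sc full model}] \label{ThmFull}
Let Assumptions \ref{AssumpG}--\ref{AssumpF} hold with $\pi\equiv1$.
Then
\begin{equation*}
\sup_{t\in\R}\bigg|\hedf(t)-\avj\big\{\1[e_j\le t]
+\fv(t)^T\xi_j\big\}\bigg|=\opn.
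\end{equation*}
\end{theorem}

Our main result follows by conditioning on the indicators, as in the
transfer principle of Koul, M\"uller and Schick (2012). It is Theorem 2
of Chown (2016), without the requirement that the kernels have $m+2$
continuous derivatives. The boundedness of $f(t)$ and $tf(t)$, also
assumed there, was just seen to be automatic.

\begin{theorem}[{\sc MAR model}] \label{ThmMAR}
Let Assumptions \ref{AssumpG}--\ref{AssumpF} hold. Then
\begin{equation} \label{main}
\sup_{t\in\R}\bigg|\hedf_c(t)-\frac1N\sj\delta_j\Big[\1[e_j\le t]
+f(t)\Big\{e_j+\frac t2(e_j^2-1)\Big\}\Big]\bigg|=\opn.
\end{equation}
Moreover, $\hedf_c(t)=F(t)+n^{-1}\sj\phi(\delta_j,e_j,t)+\opn$
uniformly in $t$, where
\begin{equation*}
\phi(\delta,e,t)=\frac{\delta}{E\delta}\Big[\1[e\le t]-F(t)
+f(t)\Big\{e+\frac t2(e^2-1)\Big\}\Big],
\end{equation*}
and $\hedf_c$ is efficient for $F$ in the sense of H\'ajek and Le Cam.
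\end{theorem}

\begin{proof}
Given $\delta_1,\ldots,\delta_n$, the complete cases are a sample of
size $N$ from the full model with covariate density $\pi g/E\delta$,
which satisfies Assumption \ref{AssumpG}. Theorem \ref{ThmFull} holds
for every admissible bandwidth sequence, and hence uniformly over
bandwidths between two fixed positive multiples of
$(n\log n)^{-1/(2s)}$. Since $N/n\to E\delta>0$, we may apply it with
sample size $N$ and bandwidth $\lambda_n$. This gives \eqref{main},
which can be written as
\begin{equation*}
\hedf_c(t)-F(t)=\frac{nE\delta}{N}\cdot\avj\phi(\delta_j,e_j,t)+\opn.
\end{equation*}
The average is $O_p(n^{-1/2})$ uniformly in $t$, by Kolmogorov's
theorem for the empirical distribution function and the boundedness of
$\fv$. So the factor $nE\delta/N$ can be replaced by one. Efficiency
follows from Lemma \ref{lemgrad} below.
\end{proof}

Section \ref{Efficiency} identifies $\phi$ as the efficient influence
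function, and Section \ref{Appendix} proves Theorem \ref{ThmFull}. For
simulations of the estimator, see Section 3 of Chown (2016).

\section{Efficiency}
\label{Efficiency}
We use the same tangent space as Chown (2016), who computes the
efficient influence function by projection. As we already have a
candidate, a direct check suffices. Let
\begin{equation*}
\mathcal S=\big\{h\in L_2(F): E[h(e)]=0,\ E[\xi(e)h(e)]=0\big\}.
\end{equation*}
For small $\theta$, perturb $g$, $\pi$, $r$, $\sigma$ and $f$ to
\begin{equation*}
g(1+\theta u),\quad \pi+\theta\pi(1-\pi)v,\quad
r+\theta\sigma\kappa_1,\quad \sigma(1+\theta\kappa_2),\quad
f(1+\theta h).
\end{equation*}
Here $u$ and $v$ are bounded, $E[u(X)]=0$, the entries of
$\kappa=(\kappa_1,\kappa_2)^T$ lie in $H(d,\varphi)$, and
$h\in\mathcal S$ is smooth with compact support. Such $h$ are dense in
$\mathcal S$, because $\mathcal S$ is closed and has finite
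codimension in $L_2(F)$. These paths stay in the model. As usual for
location and scale families with finite Fisher information, they are
Hellinger differentiable, and their scores are
\begin{equation*}
\Lambda=u(X)+\{\delta-\pi(X)\}v(X)
+\delta\{\kappa(X)^T\ell(e)+h(e)\}.
\end{equation*}
The tangent space $\mathcal T$ is the closure in $L_2$ of this linear
space. The derivative of $F(t)$ along a path is $E[\1[e\le t]h(e)]$.

The {\em canonical gradient} of $F(t)$ is the element of $\mathcal T$
whose inner product with each score equals the corresponding
derivative. An asymptotically linear estimator with this influence
function is efficient: it is regular, and the limit law of every
regular estimator is a convolution of its normal limit law with another
distribution (van der Vaart, 1998, Section 25.3).

\begin{lemma} \label{lemgrad}
For each $t$, the canonical gradient of $F(t)$ is $\phi(\delta,e,t)$.
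\end{lemma}

\begin{proof}
Write $\phi=(\delta/E\delta)\phi_0(e)$ with
$\phi_0(z)=\1[z\le t]-F(t)+\fv(t)^T\xi(z)$. The matrix function
$\fv\xi^T$ and its derivative are integrable, so integration by parts
gives
\begin{equation*}
E[\ell(e)\xi(e)^T]=\int\fv(z)\,(1,z)\,dz=I.
\end{equation*}
By \eqref{fscore}, $E[\ell(e)]=0$ and
$E[\ell(e)\phi_0(e)]=-\fv(t)+\fv(t)=0$. Also $E[\phi_0(e)]=0$, and $e$
is independent of $(X,\delta)$. Hence
\begin{equation*}
E[\phi\Lambda]=E[\phi_0(e)h(e)]=E\big[\1[e\le t]h(e)\big].
\end{equation*}
Now take the constant vector $\kappa=E[\xi(e)\phi_0(e)]$ and put
$h=\phi_0-\kappa^T\ell$. Then $E[h(e)]=0$ and
$E[\xi(e)h(e)]=\kappa-\kappa=0$. Thus $h\in\mathcal S$, and
$\phi=(\delta/E\delta)\{\kappa^T\ell(e)+h(e)\}$ lies in $\mathcal T$.
\end{proof}

\section{Appendix}
\label{Appendix}
We now prove Theorem \ref{ThmFull}. Throughout, $n$ is large, $|\cdot|$
is the Euclidean norm of a vector or matrix, and ``with high
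probability'' means with probability tending to one. The constants $C$,
and those implied by $O(\cdot)$, do not depend on $n$, $t$ or any
index. Put $\lambda=\lambda_n$, $k=n\lambda^m$ and
$\rho=k^{-1/2}\log n$. By Assumptions \ref{AssumpR} and \ref{AssumpW},
we have $q>2$, $E|\xi_1|^q<\infty$ and, for some $\zeta>0$,
\begin{equation} \label{rates}
\lambda^s=\on,\qquad k\ge n^{2/3+\zeta},\qquad n=o(k^{q/2}).
\end{equation}

Let $Z_i$ be finitely many independent variables with $|Z_i|\le a$ and
$\sum_iEZ_i^2\le a^2$. Bernstein's inequality states that
$P(|\sum_i(Z_i-EZ_i)|>x)\le2\exp\{-x^2/(2a^2+4ax/3)\}$. In particular,
\begin{equation} \label{bern}
P\Big(\Big|\sum_i(Z_i-EZ_i)\Big|>6a\log n\Big)\le2n^{-3}.
\end{equation}
We apply this entrywise to vectors and matrices.

We need one lemma about $F$ and one about the weights of the smoother.

\begin{lemma} \label{lemF}
For $y,t\in[-\infty,\infty]$ we have
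$|\fv(y)-\fv(t)|\le C|F(y)-F(t)|^{1/2}$. If $y,t\in\R$ and
$|y-t|\le a(1+|t|)$ with $a\le1/2$, then
\begin{equation*}
|F(y)-F(t)|\le Ca\quad\text{and}\quad
|F(y)-F(t)-f(t)(y-t)|\le Ca^{3/2}.
\end{equation*}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{fscore} and the Cauchy--Schwarz
inequality. For $z$ between $t$ and $y$ we have $1+|t|\le2(1+|z|)$, so
$(1+|t|)f(z)\le C$. This gives the second bound. Consequently,
\begin{equation*}
(1+|t|)|f(z)-f(t)|\le2|\fv(z)-\fv(t)|+|z-t|f(z)\le Ca^{1/2},
\end{equation*}
and integrating over $z$ gives the third.
\end{proof}

Call $i$ and $j$ {\em neighbors} if $u_{ji}=(X_i-X_j)/\lambda$ lies in
$[-1,1]^m$. When the matrix $M_j$ below is invertible, the normal
equations give $\rhat(X_j)=\sum_iW_{ji}Y_i$ and
$\rhat_2(X_j)=\sum_iW_{ji}Y_i^2$, where
\begin{equation*}
W_{ji}=\frac1k\psi(0)^TM_j^{-1}(\psi w)(u_{ji}),\qquad
M_j=\frac1k\sum_i(\psi\psi^Tw)(u_{ji}).
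\end{equation*}

\begin{lemma} \label{lemW}
There is a sequence $\nu_n\to0$ such that, with high probability, all
$M_j$ are invertible and:
\begin{enumerate}
\item[(a)] each index has at most $Ck$ neighbors, $|W_{ji}|\le C/k$ for
neighbors, and $W_{ji}=0$ otherwise;
\item[(b)] $|\sum_iW_{ji}h(X_i)-h(X_j)|\le C\lambda^s$ for all $j$ and
for $h=r,r_2$;
\item[(c)] $n^{-1}\sum_i|\sum_jW_{ji}-1|\le\nu_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $g$ by zero and put
$\bar M(x)=\int(\psi\psi^Tw)(u)g(x+\lambda u)\,du$. Given $X_j$, apply
\eqref{bern} with $a=Ck^{-1/2}$ to the terms $i\ne j$ of $M_j$, and
likewise to $k^{-1}$ times the number of neighbors of $j$. With high
probability, every $j$ has at most $Ck$ neighbors and
$|M_j-\bar M(X_j)|\le C\rho$.

For each $x$ in the cube there is an orthant $Q$ of $[-1,1]^m$ such
that $x+\lambda Q$ lies in the cube. Each of the $2^m$ matrices
$\int_Q\psi\psi^Tw$ is positive definite, because $w$ has positive mass
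on $Q$ and a nonzero polynomial vanishes only on a null set. So the
eigenvalues of $\bar M(x)$, and with high probability those of all
$M_j$, are bounded away from zero. This proves (a). The identity
$\sum_iW_{ji}\psi(u_{ji})=\psi(0)$ says that the weights reproduce
polynomials of degree at most $d$. Since $r,r_2\in H(d,\varphi)$,
Taylor's formula and (a) give (b).

For (c), let $M=\int\psi\psi^Tw$ and $K=\psi(0)^TM^{-1}\psi w$. Then
$\int K=1$, because $\int\psi w=M\psi(0)$. We compare $W_{ji}$ with
$V_{ji}=K(u_{ji})/\{kg(X_j)\}$. With high probability,
\begin{equation*}
\frac1n\sum_{i,j}|W_{ji}-V_{ji}|
\le\frac Cn\sum_j|M_j-g(X_j)M|
\le C\rho+\frac Cn\sum_j|\bar M(X_j)-g(X_j)M|.
\end{equation*}
The last term has mean at most
$C\sup_{u\in[-1,1]^m}\int|g(x+\lambda u)-g(x)|\,dx$, which tends to
zero by continuity of translation in $L_1$. Given $X_i$, the $V_{ji}$
with $j\ne i$ are independent, are bounded by $C/k$, and are nonzero
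with probability at most $C\lambda^m$. Their means equal
$k^{-1}\lambda^m\int K=1/n$ unless $X_i\notin[\lambda,1-\lambda]^m$, an
event of probability $O(\lambda)$. Therefore
$E|\sum_jV_{ji}-1|\le C(k^{-1/2}+\lambda)$. The average in (c) is thus
$o_p(1)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmFull}]
Condition on the covariates and fix any sequence of designs with the
properties in Lemma \ref{lemW}. It suffices to prove the theorem along
every such sequence, since the convergence is then uniform over these
designs. The errors remain independent with distribution $F$.

\smallskip
{\em Step 1: linearizing the fitted values.} Define
\begin{equation*}
D_j=\frac1{\sigma(X_j)}\binom{\rhat(X_j)-r(X_j)}{\shat(X_j)-\sigma(X_j)},
\qquad
S_j=\begin{pmatrix}\sigma&0\\2r\sigma&2\sigma^2\end{pmatrix}(X_j),
\qquad
U_j=\sum_iA_{ji}\xi_i,
\end{equation*}
where $A_{ji}=W_{ji}S_j^{-1}S_i$. As $r$ and $\sigma$ are uniformly
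continuous and $\sigma$ is bounded away from zero,
$A_{ji}=W_{ji}\{I+o(1)\}$ uniformly in $i$ and $j$.

We will use the following bound twice. Let $T>0$, and let the $\beta_i$
be independent Bernoulli$(\alpha)$ variables, independent of the
errors. For each $j$, with probability at least $1-4n^{-3}$,
\begin{equation} \label{thin}
\Big|\sum_iA_{ji}\xi_i\beta_i\1[|\xi_i|\le T]\Big|
\le C\Big(\frac Tk+\frac\alpha T\Big)\log n.
\end{equation}
Indeed, by Lemma \ref{lemW}(a) the summands are bounded by $CT/k$, and
their second moments add up to at most
$C\alpha/k\le C(T/k+\alpha/T)^2$. The mean of the sum is
$O(\alpha/T)$, because $E\xi_1=0$ implies
$|E[\xi_1\1[|\xi_1|\le T]]|\le E|\xi_1|^2/T$. So \eqref{bern} gives
\eqref{thin}.

Take first $\alpha=1$ and $T=k^{1/2}$. Since
$P(\max_i|\xi_i|>T)\le Cnk^{-q/2}\to0$, we get $\max_j|U_j|\le C\rho$
with high probability. The model equation gives
$(Y_i-r(X_i),\,Y_i^2-r_2(X_i))^T=S_i\xi_i$, so Lemma \ref{lemW}(b)
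yields
\begin{equation*}
\binom{\rhat(X_j)-r(X_j)}{\rhat_2(X_j)-r_2(X_j)}=S_jU_j+O(\lambda^s).
\end{equation*}
The map $(y_1,y_2)\mapsto(y_1,(y_2-y_1^2)^{1/2})$ is smooth near the
compact range of $(r,r_2)$, and its Jacobian at $(r,r_2)(X_j)$ is
$\sigma(X_j)S_j^{-1}$. Hence, with high probability, all $\shat(X_j)$
are defined and positive, and
\begin{equation} \label{lin}
\max_j|D_j|\le C\rho,\qquad
\max_j|D_j-U_j|\le C(\lambda^s+\rho^2)=\on.
\end{equation}
Let bars denote averages over $j$. By Lemma \ref{lemW}(a) and (c), the
matrices $\sum_jA_{ji}-I$ are bounded and their average norm tends to
zero. Thus $nE|\bar U-\bar\xi|^2\le Cn^{-1}\sum_i|\sum_jA_{ji}-I|^2
\to0$, and
\begin{equation} \label{mean}
\bar D=\bar\xi+\opn.
\end{equation}

\smallskip
{\em Step 2: deleting one group.} Let $J=\lceil n^{1/3}\rceil$. Draw
labels $b_1,\ldots,b_n$ uniformly from $\{1,\ldots,J\}$, independently
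of each other and of the errors, and form the groups
\begin{equation*}
G_b=\{i:\ b_i=b,\ |\xi_i|\le k^{1/4}\},\qquad b=1,\ldots,J.
\end{equation*}
By \eqref{rates}, the probability that an index belongs to no group is
\begin{equation*}
p=P(|\xi_1|>k^{1/4})\le Ck^{-q/4}=\on.
\end{equation*}
Let $\mathcal F_b$ be the $\sigma$-field generated by the set $G_b$ and
the errors $e_i$, $i\notin G_b$. The pairs $(e_i,b_i)$ are independent.
So, given $\mathcal F_b$, the errors in $G_b$ are independent, and each
has the conditional distribution $F_0$ of $e$ given
$|\xi(e)|\le k^{1/4}$. This distribution has density at most $2f$, and
$\sup|F_0-F|\le p$.

The vectors $U_{jb}=\sum_{i\notin G_b}A_{ji}\xi_i$ are
$\mathcal F_b$-measurable, and $U_j-U_{jb}$ is the sum in \eqref{thin}
with $\alpha=1/J$ and $T=k^{1/4}$. A union bound and \eqref{lin} show
that, with high probability,
\begin{equation} \label{delete}
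\max_{j,b}|D_j-U_{jb}|\le\eta
:=C\big\{\lambda^s+\rho^2+(k^{-3/4}+J^{-1}k^{-1/4})\log n\big\}.
\end{equation}
The number $\eta$ is deterministic, and it is $\on$ by \eqref{rates}.

\smallskip
{\em Step 3: the expansion on a grid.} Choose
$-\infty=t_0<t_1<\dots<t_n=\infty$ with $F(t_l)=l/n$. For a finite grid
point $t$ and $j\in G_b$, put
\begin{gather*}
\tau_j^\pm=t+(1,t)U_{jb}\pm(1+|t|)\eta,\\
Z_j^\pm=\1[e_j\le\tau_j^\pm]-\1[e_j\le t],\qquad
\mu_j^\pm=F_0(\tau_j^\pm)-F_0(t).
\end{gather*}
Fix a sign. Given $\mathcal F_b$, the thresholds $\tau_j^\pm$,
$j\in G_b$, are constants. The corresponding $Z_j^\pm$ are then
independent and bounded by one, with means $\mu_j^\pm$ and second
moments $|\mu_j^\pm|$. Apply \eqref{bern} conditionally and take a union
bound over the fewer than $2nJ$ choices of $t$, $b$ and the sign. With
high probability, for all these choices,
\begin{equation} \label{group}
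\Big|\sum_{j\in G_b}(Z_j^\pm-\mu_j^\pm)\Big|
\le6\Big(1+\sum_{j\in G_b}|\mu_j^\pm|\Big)^{1/2}\log n.
\end{equation}

Now work on the event where all $\shat(X_j)$ are positive and
\eqref{lin}, \eqref{delete} and \eqref{group} hold. The inequality
$\hve_j\le t$ is equivalent to $e_j\le t+(1,t)D_j$. By \eqref{delete},
\begin{equation} \label{sandwich}
Z_j^-\le\1[\hve_j\le t]-\1[e_j\le t]\le Z_j^+,
\end{equation}
and $|\tau_j^\pm-t-(1,t)D_j|\le2(1+|t|)\eta$. In particular,
$|\tau_j^\pm-t|\le C\rho(1+|t|)$. Lemma \ref{lemF} and the two
properties of $F_0$ give
\begin{equation*}
|\mu_j^\pm|\le C\rho,\qquad
|\mu_j^\pm-\fv(t)^TD_j|\le C(p+\rho^{3/2}+\eta)=\on.
\end{equation*}
Summing \eqref{group} over $b$ and using the Cauchy--Schwarz inequality,
we obtain
\begin{equation*}
\frac1n\Big|\sum_b\sum_{j\in G_b}(Z_j^\pm-\mu_j^\pm)\Big|
\le\frac{6\log n}{n}\big(J^2+CJn\rho\big)^{1/2}=\on,
\end{equation*}
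because $J\rho\le Cn^{-\zeta/2}\log n$. Thus both bounds in
\eqref{sandwich}, summed over the grouped indices and divided by $n$,
equal $n^{-1}\sum_b\sum_{j\in G_b}\fv(t)^TD_j+\on$. The number of
ungrouped indices is $O_p(np)=o_p(n^{1/2})$, and each contributes a
bounded term to these sums. Writing $\edf$ for the empirical
distribution function of $e_1,\ldots,e_n$ and using \eqref{mean}, we
conclude that
\begin{equation*}
R(t)=\hedf(t)-\edf(t)-\fv(t)^T\bar\xi
\qquad\text{satisfies}\qquad
\max_{0\le l\le n}|R(t_l)|=\opn.
\end{equation*}
The endpoints are included because $R(\pm\infty)=0$.

\smallskip
{\em Step 4: from the grid to the line.} By \eqref{bern} with $a=1$,
with high probability each interval $(t_{l-1},t_l]$ contains at most
$1+6\log n$ errors. By Lemma \ref{lemF}, $\fv$ varies by at most
$Cn^{-1/2}$ on each interval. Since $\hedf$ and $\edf$ are
nondecreasing, with high probability
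\begin{equation*}
\sup_{t\in\R}|R(t)|\le\max_{0\le l\le n}|R(t_l)|
+\frac{1+6\log n}{n}+Cn^{-1/2}|\bar\xi|.
\end{equation*}
As $\bar\xi=o_p(1)$, the right-hand side is $\opn$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Akritas, M.G. and Van Keilegom, I. (2001). Non-parametric estimation of
the residual distribution. {\em Scand.\ J. Statist.} 28, 549--567.

Bickel, P.J. (1982). On adaptive estimation. {\em Ann.\ Statist.} 10,
647--671.

Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine
learning without sample-splitting for stable estimators.
arXiv:2206.01825.

Chown, J. (2016). Efficient estimation of the error distribution
function in heteroskedastic nonparametric regression with missing data.
arXiv:1610.08768.

Chown, J. and M\"uller, U.U. (2018). Detecting heteroskedasticity in
nonparametric regression using weighted empirical processes.
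{\em J. R. Stat.\ Soc.\ Ser.\ B} 80, 951--974. arXiv:1610.09139.

Feldman, V. and Vondr\'ak, J. (2019). High probability generalization
bounds for uniformly stable algorithms with nearly optimal rate.
{\em Conference on Learning Theory}. arXiv:1902.10710.

Koul, H.L., M\"uller, U.U. and Schick, A. (2012). The transfer
principle: a tool for complete case analysis. {\em Ann.\ Statist.} 40,
3031--3049.

Masry, E. (1996). Multivariate local polynomial regression for time
series: uniform strong consistency and rates. {\em J. Time Ser.\ Anal.}
17, 571--599.

M\"uller, U.U., Schick, A. and Wefelmeyer, W. (2004). Estimating the
error distribution function in nonparametric regression. Technical
report. arXiv:1810.01645.

M\"uller, U.U., Schick, A. and Wefelmeyer, W. (2009). Estimating the
error distribution function in nonparametric regression with
multivariate covariates. {\em Statist.\ Probab.\ Lett.} 79, 957--964.

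Neumeyer, N. and Van Keilegom, I. (2010). Estimating the error
distribution in nonparametric multiple regression with applications to
model testing. {\em J. Multivariate Anal.} 101, 1067--1078.

Schick, A. (1986). On asymptotically efficient estimation in
semiparametric models. {\em Ann.\ Statist.} 14, 1139--1151.

van der Vaart, A.W. (1998). {\em Asymptotic Statistics}. Cambridge
University Press.

\endgroup

\end{document}
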